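# Gaussian Weights Give a Looped Transformer the Universal Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an ordinary prior over the weights of a neural network can induce Solomonoff's universal prior over functions. Earlier work connects transformers to Kolmogorov complexity through specially designed priors, or through the single most probable weight vector, and has doubted that a full Gaussian posterior has this property. We prove that it does. Fix any sufficiently large looped hard-attention transformer and draw its finitely many weights from independent Gaussians. The law of the function it computes is within a constant factor of the universal prior, on every event. The Bayesian posterior therefore stays within a constant factor of the universal posterior for any amount of data, and a string has negative log-probability equal to its Kolmogorov complexity up to an additive constant. The proof constructs an interpreter that works throughout a cube of weights and converts the randomness of those weights into exactly fair coins. We also treat rounded weights, and show that the flatness of the flattest implementation of a function determines its complexity up to a constant factor.

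---

One explanation for generalization in neural networks is that random weights favor simple functions, much as random programs do under Solomonoff's prior [1]. Dingle et al. [2] and Valle-Pérez et al. [3] supported this with an upper bound on the probability of a function and with experiments on computable proxies for complexity. A guarantee of learning also needs the reverse inequality: every simple function must be likely.

Two recent papers give rigorous links for transformers. Shaw et al. [4] construct description-length objectives that are optimal up to an additive constant as the model's resources grow. They use priors designed for the purpose, including adaptive Gaussian mixtures. Mușat [5] proves that, over constant-precision looped transformers of all sizes, the least squared weight norm computing $f$ is asymptotically proportional to $K(f)/\log K(f)$. He notes that the resulting link with the universal prior concerns only global optima. On preliminary evidence, he considers it unlikely that full posteriors under common priors, such as the Gaussian, approximate the universal posterior.

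We settle this question for real-valued Gaussian weights in Mușat's architecture, and the answer is positive. Our starting point is the constructive PAC-Bayes method of Lintilhac and Shaikh [6]. For sparse Boolean functions, they build an explicit transformer whose MLP operates on plateaus, so that weight perturbations have little effect, and they transfer its guarantee to a learner. We apply this idea to a universal machine. Flatness lets us pay for the machine once, whatever the program and however long it runs.

**Contributions.**

1. We show that the Gaussian prior of one *fixed, finite* looped transformer and the universal prior bound each other up to a constant factor. This holds for every sufficiently large architecture.
2. We deduce a coding theorem, an equivalence of full posteriors, and a generalization bound for posterior sampling. Each depends on the target only through its complexity, with leading coefficient one and additive error $O(1)$.
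3. We show that weights rounded to precision $\tau$ retain the lower bound on prior mass for functions of complexity up to order $\log(1/\tau)$. We also show that the largest weight noise under which $f$ can be computed is $2^{-\Theta(K(f))}$.

We now specify the model, which is that of [5] with real weights. Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. An architecture has embedding dimension $d$, MLP width $N$, $H$ heads of dimension $h$, and positional radius $R\ge1$. On input $x\in\Sigma^*$, the cells $X_0,\dots,X_{|x|+1}\in\mathbb R^d$ initially hold the embeddings of $\mathtt{BOS}\,x\,\mathtt{EOS}$. One loop updates all cells $j$ in parallel:

$$
\begin{aligned}
\mathrm{logit}^k(i,j)&=\langle W_K^kX_i,\;W_Q^kX_j\rangle+\rho^k_{i-j},\\
Y_j&=X_j+\sum_{k\le H}W_O^kW_V^k\bar X_j^k,\\
X_j&\leftarrow Y_j+W_{\rm out}(W_{\rm in}Y_j)_+ .
\end{aligned}
$$

Here $\bar X_j^k$ is the average of $X_i$ over the maximizers $i$ of $\mathrm{logit}^k(i,j)$. The positional term $\rho^k_{i-j}$ is a weight if $|i-j|\le R$ and is zero otherwise. There are no other biases.

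After each loop, the embedding of a symbol $\mathtt{EXT}$ is appended as a new cell. The signs of two linear functions of $X_0$ decide whether to emit a symbol and whether to halt. The emitted symbol maximizes a linear score of $X_0$, with ties going to the first symbol.

Let $\theta\in\mathbb R^p$ collect all weights, including embeddings and readouts. Then $F_\theta(x)$ is the emitted string if the network halts, and is undefined otherwise.

## 1 Theoretical Results

Let $\mathcal F$ be the set of partial functions from $\Sigma^*$ to $\Sigma^*$, with the $\sigma$-algebra generated by the events $\{f(x)=y\}$. Fix a universal programming language for oracle machines. Its program texts form a decidable prefix-free set of binary strings, and data $z$ can be included in a text at a cost of $O(|z|)$ bits. *Absolute* constants may depend on this language and on $\Sigma$.

Give a program $\pi$ an infinite sequence of fair coins, the same sequence for all inputs. It then computes a random element of $\mathcal F$, whose law we call $\mathbf M_\pi$. The universal machine $\mathsf U$ reads a program text from its first coins and runs it on the remaining coins. The *universal prior* $\mathbf M$ is the law of the function computed by $\mathsf U$.

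Write $K$ for prefix complexity, so that $K(f)$ is the length of a shortest self-delimiting description of a program for $f$. We use three standard facts [7].

- **(U1)** $\mathbf M\ge2^{-|\pi|}\mathbf M_\pi$ for every program $\pi$.
- **(U2)** For every computable $f$ there is a coin string $v$ with $|v|\le K(f)+O(1)$ such that, if its coins begin with $v$, the machine $\mathsf U$ computes $f$ and reads no further coins.
- **(U3)** $-\log_2\mathbf M(\{f:f(x)=y\})=K(y\mid x)+O(1)$. This is the conditional coding theorem.

A *Gaussian prior* $\mathcal P$ makes the $p$ weights independent Gaussians with rational means and positive rational variances. Let $\Pi$ be the law of $F_\theta$ when $\theta\sim\mathcal P$.

**Definition 1 (Idealized Gaussian learner).** Given a measurable training loss $L:\mathcal F\to[0,\infty]$, the learner draws $\hat\theta$ from the distribution $\mathcal Q$ that minimizes

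$$
\mathbb E_{\theta\sim\mathcal Q}[L(F_\theta)]+\mathrm{KL}(\mathcal Q\,\|\,\mathcal P).\tag{1}
$$

By the Gibbs variational principle, the minimizer is the posterior $d\mathcal Q\propto e^{-L(F_\theta)}d\mathcal P$, and the minimum is $-\ln\int e^{-L}d\Pi$. The *interpolation loss* is $0$ on functions that fit the sample and $\infty$ elsewhere.

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. Call an architecture large if $d,h\ge n_0$, $N\ge2d$ and $H\ge4$. For every large architecture and every Gaussian prior there is a constant $C$ such that*

$$
C^{-1}\,\mathbf M(A)\;\le\;\Pi(A)\;\le\;C\,\mathbf M(A)\qquad\text{for every measurable }A\subseteq\mathcal F .
$$

*For $\mathcal P=\mathcal N(0,I_p)$ one can take $\ln C=O(p\log p)$, with an absolute implied constant.*

**Corollary 3.** *In the setting of Theorem 2 the following hold, with $O(1)$ depending only on the architecture and the prior.*

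*(a) For all strings $x,y$,*

$$
-\log_2\Pr_{\theta\sim\mathcal P}[F_\theta(x)=y]=K(y\mid x)+O(1).
$$

*(b) Let $L$ be any loss with $\int e^{-L}d\mathbf M>0$. On every event, the law of $F_{\hat\theta}$ is within a factor $C^2$ of the universal posterior, which is proportional to $e^{-L}d\mathbf M$. The minimum of (1) is within $\ln C$ of the universal code length $-\ln\int e^{-L}d\mathbf M$.*

*(c) Let $f$ be total and computable, and let $\mathcal D$ be any distribution on inputs. Run the learner with the interpolation loss on $m$ independent examples labeled by $f$. With probability at least $1-\delta$,*

$$
\Pr_{x\sim\mathcal D}[F_{\hat\theta}(x)\ne f(x)]\le\frac{K(f)\ln2+\ln(1/\delta)+O(1)}{m}.
$$

*Failure to halt counts as an error.*

**Remark (On the constant).** Changing the universal machine changes $\mathbf M$ by a constant factor. Theorem 2 says that $\Pi$ agrees with $\mathbf M$ in the same sense in which two universal priors agree with each other.

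**Remark (On exact constructions).** A network with exact real weights can read a program from the digits of one weight [8]. Such a construction specifies a set of probability zero. Controlling all $p$ weights to $k$ digits in order to read a $k$-bit program gives a mass of only about $2^{-pk}$. Theorem 2 requires mass of order $2^{-k}$, so the other weights must be free to vary over a range that does not shrink with $k$.

**Proof strategy.** The first step constructs a cube of weights on which the network executes a chosen program without error. That program also receives a stream of digits that depends sensitively on the weights. The stream is biased and correlated, and no single weight determines it. In the second step the program computes the law of its own stream and uses it to produce fair coins. Uniform weights in the cube then induce exactly $\mathbf M$, and the Gaussian prior dominates a constant multiple of the uniform distribution on the cube.

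### 1.1 Step 1: Existence of a Flat Construction

Write $\pi^b(\pi,x)$ for the output of the program $\pi$ when it has oracle $b$ and receives its own text together with $x$ as input.

**Theorem 4.** *There are absolute integers $n_0,c$ and an algorithm with the following property. Given a large architecture and a program text $\pi$, the algorithm outputs a rational cube $B_\pi\subseteq[-30,30]^p$ of half-side $\eta=p^{-2c}4^{-|\pi|}$. Every $\theta\in B_\pi$ determines a stream $b(\theta)\in\{0,\frac12,1\}^{\mathbb N}$. Its $t$-th digit is a specified attention weight in loop $t+1$, with halting ignored. Moreover:*

*(i) The stream does not depend on the input, and $F_\theta(x)=\pi^{b(\theta)}(\pi,x)$ for all $x$. The two sides are undefined on the same inputs.*

*(ii) If $\theta$ is uniform in $B_\pi$, each word of length $T$ is a prefix of $b(\theta)$ with probability at most $(4/5)^T/(2\eta)$.*

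Appendix A gives the weights and Appendix B gives the proof. We outline the three mechanisms here.

First, the cells simulate a Turing machine, as in [5]. The transition table is stored in ReLU steps that are evaluated only on their plateaus, as in [6]. Errors in the neighboring cells therefore do not accumulate.

Second, a plateau needs a reference height. The MLP has no biases, so a height stored in the cell itself could drift geometrically under perturbation. We fetch it in every loop from the newly appended $\mathtt{EXT}$ embedding, which has never been updated.

Third, each new cell reads a real number $\xi$ from its left neighbor. It compares $\xi$ with a threshold near $\frac12$, records the outcome $b$, and passes on approximately $(7\xi-3b)/4$. This recursion is expanding, which gives (ii). It travels with the right end of the context, where the input and the Turing machine cannot influence it.

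### 1.2 Step 2: Calibration and PAC-Bayes

**Lemma 5.** *Let $\theta$ have a Gaussian prior or be uniform on a rational cube. From a description of this distribution and of the architecture, one can compute a coin-flipping program that samples $\theta$ and almost surely reproduces every attention weight, ReLU sign and output decision of the network, on all inputs.*

*Proof.* Split the coins into $p$ subsequences, read each as a uniform real, and apply the inverse distribution function. Almost surely this gives each weight to any requested precision.

Simulate the network symbolically. Given the outcomes of all earlier decisions, every activation and logit is a polynomial in $\theta$ with rational coefficients. The next decision is determined by the signs of finitely many such polynomials. If a polynomial is identically zero, its sign is known. Otherwise, approximate $\theta$ until its sign is certain.

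This procedure can fail only if $\theta$ is a zero of a nonzero rational polynomial. There are countably many such polynomials, and each vanishes on a null set. ∎

*Proof of Theorem 2.* By Lemma 5, $\Pi=\mathbf M_{\pi'}$ for some program $\pi'$. The upper bound follows from (U1). For the standard Gaussian, $|\pi'|=O(\log p)$.

For the lower bound, first let $\pi$ be an arbitrary program text. Let $\mu_\pi(u)$ be the probability that the word $u$ is a prefix of $b(\theta)$, for $\theta$ uniform in $B_\pi$. By Lemma 5 this number can be approximated from below, by enumerating the finite coin strings that produce $u$. These numbers sum to one over the words of each length. Hence $\mu_\pi(u)$ is computable to any precision from $\pi$, $u$ and the architecture.

Order the words of each length lexicographically, and set

$$
I(u)=\Big[\sum_{u'<u}\mu_\pi(u'),\ \sum_{u'\le u}\mu_\pi(u')\Big],
$$

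where $u'$ ranges over words of the same length as $u$. Along any stream $b$ these intervals are nested. By Theorem 4(ii), those at level $T$ have length at most $\ell_T=(4/5)^T/(2\eta)$. They therefore shrink to a single point $z(b)$.

Under $\mu_\pi$, the point $z(b)$ is uniform on $[0,1]$. To see this, fix $a\in[0,1]$. The level-$T$ intervals contained in $[0,a]$ have total length at least $a-\ell_T$, and those meeting $[0,a]$ have total length at most $a+\ell_T$. Thus $|\Pr[z(b)\le a]-a|\le\ell_T$ for every $T$.

Now consider the following procedure, with oracle $b$ and input $(\pi,x)$.

> Simulate $\mathsf U$ on $x$. When it requests its $k$-th coin, dovetail over $T$ and over precisions until some $I(b_1\cdots b_T)$, computed from $\mu_\pi$, is certified to lie inside an open dyadic interval of length $2^{-k}$. Supply the $k$-th binary digit of the points of that interval.

The search ends unless $z(b)$ is a multiple of $2^{-k}$. The procedure consists of fixed code and the five integers describing the architecture, so it has a program text $\pi_0$ of length $O(\log p)$. It receives $\pi$ as an input, so its definition is not circular.

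Let $B=B_{\pi_0}$. By Theorem 4(i), each $\theta\in B$ runs this procedure with $\pi=\pi_0$. If $\theta$ is uniform in $B$, its stream has law $\mu_{\pi_0}$, so the coins given to $\mathsf U$ are independent and fair. They are the same for every input $x$. Therefore

$$
\theta\text{ uniform in }B\quad\Longrightarrow\quad F_\theta\text{ has law exactly }\mathbf M.\tag{2}
$$

Let $g_{\min}>0$ be the minimum of the Gaussian density on $B$. By (2), $\Pi\ge g_{\min}\operatorname{vol}(B)\,\mathbf M$. For the standard Gaussian, $g_{\min}\ge e^{-O(p)}$ and $\operatorname{vol}(B)=(2\eta)^p\ge e^{-O(p\log p)}$. ∎

*Proof of Corollary 3.* Part (a) follows from Theorem 2 and (U3). For (b), Theorem 2 compares the integrals of any nonnegative function under $\Pi$ and $\mathbf M$ within a factor $C$. Apply this to $e^{-L}\mathbf 1_A$ and to $e^{-L}$.

For (c), the posterior's normalizing constant is at least $\Pi(\{f\})$ for every sample. By Theorem 2 and (U2), $\Pi(\{f\})\ge2^{-K(f)-O(1)}$. A fixed function with error above $\epsilon$ fits the sample with probability at most $e^{-\epsilon m}$. By Fubini's theorem, the learner has error above $\epsilon$ with probability at most $e^{-\epsilon m}/\Pi(\{f\})$. Setting this equal to $\delta$ gives the claim. ∎

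## 2 Result for Rounded and Noisy Weights

A fixed architecture with bounded, fixed-precision weights computes finitely many functions, so its prior cannot be universal. We can still ask how much precision a given function needs. Let $\Pi_\tau$ be the law of the computed function when each Gaussian weight is rounded to the nearest multiple of $\tau$.

The same analysis addresses the proposal that flat minima correspond to short descriptions [9, 10]. For $Z\sim\mathcal N(0,I_p)$, define the *noise tolerance* of $f$ by

$$
\sigma(f)=\sup\Big\{\sigma\in(0,1]:\ \Pr[F_{\theta+\sigma Z}=f]\ge\tfrac34\ \text{ for some }\theta\in[-30,30]^p\Big\}.
$$

**Theorem 6.** *For every large architecture and Gaussian prior there is a constant $C'$ such that the following hold for every computable $f$.*

*(a) If $\log_2(1/\tau)\ge C'(K(f)+1)$, then $\Pi_\tau(\{f\})\ge2^{-K(f)}/C'$.*

*(b) $\ K(f)/C'-C'\;\le\;\log_2(1/\sigma(f))\;\le\;C'(K(f)+1)$.*

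The proof is in Appendix C. Part (a) remains true if the weights are also clipped to a fixed interval containing $[-30,30]$. There are then only $O(1/\tau)^p$ weight vectors, so its range of complexities is optimal up to a constant factor.

## 3 Further Discussion

**Implications.** With real weights, the norm of a fixed looped transformer carries no information about complexity, since every computable function is realized inside the single cube $B$. Prior volume and flatness do carry that information, by Corollary 3(a) and Theorem 6(b). The result also shows that an optimal description-length objective does not need a designed prior. The plain Gaussian suffices when the posterior in (1) is unrestricted.

### 3.1 Related Work

The closest results are [4] and [5]. Compared with [5], we describe the full prior and posterior, and we replace a factor $1+o(1)$ by an additive constant. We use real weights in one architecture, whereas [5] uses fixed precision and lets the architecture grow. Compared with [4], our prior is neither designed nor adapted, and the number of weights is fixed. Their variational posteriors belong to a tractable family, and ours do not. Bushnaq [11] gives a related argument that bounds the prediction error of a Bayesian network by comparison with resource-bounded programs.

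Lower bounds on prior volume also underlie generalization results for random interpolators with narrow teachers [12, 13, 14]. Those bounds are stated in terms of the sizes of the teacher and student networks. The deduction of Corollary 3(c) from a volume bound is standard in that literature.

Several ingredients are borrowed. The use of an explicit plateau construction as a PAC-Bayes witness comes from [6]. Their learner is assumed to dominate the witness, while the minimizer of (1) does so by definition. The expanding recursion is a $\beta$-encoder, whose tolerance of imperfect thresholds was studied by Daubechies et al. [15]. Converting a computable atomless measure into fair coins goes back to Zvonkin and Levin [16]. Giving a program its own text is the device behind Kleene's recursion theorem. Our contribution is to realize these mechanisms with every weight perturbed, and to calibrate the stream without ever estimating the perturbations.

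### 3.2 Limitations

The constant $C$ is large and depends on the architecture, and the cube $B$ has very small Gaussian mass. Theorem 2 does not say that a typical random transformer behaves like our construction, or that $\Pi$ and $\mathbf M$ make numerically similar predictions on small datasets.

The model uses hard attention, exact arithmetic on activations, and unboundedly many loops. We do not treat softmax attention or noisy activations. We also do not treat priors over growing architectures at one fixed precision, where the doubts expressed in [5] may well be justified. Finally, exact posterior inference is uncomputable here, as it is for Solomonoff induction, and we make no claim about gradient descent.

**Discussion.** A looped transformer can compute without error throughout an open set of weights while using those weights as its source of randomness. This is enough to make its Gaussian prior universal. It remains open whether the same holds for softmax attention, where no part of the context is exactly isolated from the input.

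## A Complete Construction

We describe the center $\theta_\pi$ of the cube $B_\pi$. Only one of its entries depends on $\pi$. "Time $t$" refers to the context after $t$ loops.

### A.1 The automaton

Let $\mathsf V$ be the following fixed Turing machine. Its tape has a work track and a read-only track containing $\mathtt{BOS}\,x\,\#\,b_1b_2\cdots$. It never moves left of cell $0$.

1. It decodes successive pairs of digits by $10\mapsto1$ and $01\mapsto0$ until it has read a complete program text $\pi$. If it meets any other pair first, it runs forever.
2. It computes $\pi^b(\pi,x)$.
3. If this computation halts, it carries the output symbols to cell $0$ one at a time. For each symbol it spends one step there in a designated emitting state. It then halts at cell $0$.

We express $\mathsf V$ as a cellular automaton with a finite state set $\Gamma$. The *raw* states are $\Sigma\cup\{\mathtt{BOS},\mathtt{EOS},\mathtt{EXT}\}$. A *working* state records the two tracks of a tape cell, together with the control state if the machine is at that cell.

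The rule $g(q_1,q_2,q_3,b)$ takes the left, own and right states and a digit. It always returns a working state.

- If $q_2=\mathtt{EXT}$, it returns a tape cell with read-only symbol $b$.
- If $q_2$ is another raw state, it returns the corresponding initial tape cell. Here $\mathtt{EOS}$ becomes $\#$, and the machine is placed on $\mathtt{BOS}$.
- Otherwise it performs the usual radius-one update for one step of $\mathsf V$. The $\mathtt{BOS}$ cell ignores $q_1$.

At time $t\ge1$ the machine is at an index at most $t-1$, and the only raw cell has index $|x|+t+1$. The machine is thus never adjacent to a raw cell. If the $\mathtt{EXT}$ cell at time $t$ receives the digit $b_t$, the automaton simulates $\mathsf V$ exactly.

Set $n_0=6|\Gamma|^3+2$.

### A.2 Embeddings and attention

We name $3|\Gamma|+4$ of the $d$ coordinates:

- blocks $s,l,r\in\mathbb R^\Gamma$ for the own, left and right states;
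- a *register* $\xi$, and a coordinate $\lambda$ for the left neighbor's register;
- a digit $\kappa$ and a unit $\iota$.

All coordinates other than $s$ and $\xi$, including unnamed ones, are called *scratch*.

The embedding of a raw state $q$ has $s_q=1$ and all other coordinates zero, with one exception. The embedding of $\mathtt{EOS}$ also has $\xi=w$, where the *seed* $w\in[0,1]$ is chosen in Section A.4.

The heads are as follows, with $i$ the key position and $j$ the query position.

| Head | $\mathrm{logit}(i,j)$ | Writes |
|---|---|---|
| 1 | $11\cdot\mathbf 1_{i=j-1}+10\cdot\mathbf 1_{i=j}+2s_{\mathtt{EOS}}(i)\,s_{\mathtt{EOS}}(j)$ | $s$ to $l$, and $\xi$ to $\lambda$ |
| 2 | $11\cdot\mathbf 1_{i=j+1}+10\cdot\mathbf 1_{i=j}$ | $s$ to $r$ |
| 3 | $9.5\cdot\mathbf 1_{i=j-1}+10\cdot\mathbf 1_{i=j}+\xi(i)\,s_{\mathtt{EXT}}(j)$ | $\sum_{q\ne\mathtt{EXT}}s_q$ to $\kappa$ |
| 4 | $(s_{\mathtt{EOS}}+s_{\mathtt{EXT}})(i)\cdot\sum_qs_q(j)$ | $s_{\mathtt{EOS}}+s_{\mathtt{EXT}}$ to $\iota$ |
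| others | $10\cdot\mathbf 1_{i=j}$ | nothing |

Each head needs dimension at most $|\Gamma|+1\le h$.

Call a context *ideal* if its $s$ blocks are the one-hot encodings of a configuration of the automaton, its scratch coordinates vanish, and its registers lie in $[0,1]$. The last cell is then the unique cell in state $\mathtt{EOS}$ or $\mathtt{EXT}$. On an ideal context the heads act as follows.

- Head 1 selects the left neighbor, except that cell $0$ and an $\mathtt{EOS}$ cell select themselves.
- Head 2 selects the right neighbor, except that the last cell selects itself.
- Head 3 selects the cell itself and gives $\kappa=1$, except at an $\mathtt{EXT}$ cell.
- Head 4 selects the last cell and gives $\iota=1$.
- All other heads select the cell itself.

Each of these selections wins by at least $\frac12$.

The remaining case is head 3 at the $\mathtt{EXT}$ cell at time $t$. Only that cell and its left neighbor compete. The neighbor's logit minus the cell's own logit is $\xi-\frac12$, where $\xi$ is the neighbor's register. **We define $b_t\in\{0,\frac12,1\}$ to be the attention weight that this head places on the left neighbor.** On an ideal context it gives $\kappa=b_t$.

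### A.3 The MLP and the readouts

The MLP has three groups of units.

*Erasure.* We use the unit $(\iota)_+$ and, for each coordinate $a\le d$, the unit $(Y_a+2\iota)_+$. They add $-(Y_a+2\iota)_++2(\iota)_+$ to coordinate $a$. While these units are active, the added term equals $-Y_a$ and cancels the residual connection.

*Transition table.* For each $(q_1,q_2,q_3)\in\Gamma^3$ and each $\gamma\in\{-\frac14,\frac14,\frac34\}$, put

$$
y=4(\kappa-\gamma\iota)-8(3\iota-l_{q_1}-s_{q_2}-r_{q_3}),\qquad
\mathrm{step}_\gamma=(y+\iota/2)_+-(y-\iota/2)_+ .
$$

On an ideal context, $y\ge1$ if the three states match and $\kappa>\gamma$, and $y\le-1$ otherwise. Near any such point, $\mathrm{step}_\gamma$ is therefore *identically* $\iota$ in the first case and identically $0$ in the second.

Let $e_b$ be the one-hot vector of $g(q_1,q_2,q_3,b)$. For each triple we add to the $s$ block the vector

$$
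e_0\,\mathrm{step}_{-1/4}+(e_{1/2}-e_0)\,\mathrm{step}_{1/4}+(e_1-e_{1/2})\,\mathrm{step}_{3/4}.
$$

The total is $\iota$ times the one-hot vector of the next state.

*Register.* One unit adds to $\xi$ the value

$$
\Big(\frac{7\lambda-3\kappa}{4}-3(\iota-s_{\mathtt{EOS}}-s_{\mathtt{EXT}})\Big)_+ .
$$

On an ideal context its argument is at most $-2$ in every cell except the last. In the last cell its argument is $(7\lambda-3\kappa)/4$.

This uses $d+6|\Gamma|^3+2\le N$ units. Each unused unit is set to $(\iota)_+$ with zero outgoing weights, so that its sign is also stable.

The emit and halt readouts assign $+1$ or $-1$ to each $s_q$, according to whether state $q$ emits or halts. The score of a symbol is the sum of $s_q$ over the states that emit it. All weights are rational and have absolute value at most $28$.

### A.4 The seed

Let $b^*$ be the encoding of $\pi$ under $1\mapsto10$ and $0\mapsto01$, followed by $0101\cdots$. Define

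$$
\xi^*_t=\frac37\sum_{k\ge0}b^*_{t+k}\Big(\frac47\Big)^k,\qquad w=\frac{4\xi_1^*+3}{7}.
$$

These numbers are rational, and $\xi^*_{t+1}=(7\xi^*_t-3b^*_t)/4$. Since $b_1^*\ne b_2^*$, we have $\xi_1^*\in[\frac{12}{49},\frac{37}{49}]$.

The stream $b^*$ has no three equal consecutive digits, so one of $b^*_{t+1},b^*_{t+2},b^*_{t+3}$ equals $b_t^*$. Hence

$$
(2b_t^*-1)\Big(\xi_t^*-\frac12\Big)
=\frac3{14}\sum_{k\ge0}(2b^*_t-1)(2b^*_{t+k}-1)\Big(\frac47\Big)^k
\ge\frac3{14}\Big(1-\frac43+2\Big(\frac47\Big)^3\Big)>\frac1{200}.\tag{3}
$$

## B Perturbation Analysis: Proof of Theorem 4

In this appendix, $O(\cdot)$ hides factors bounded by a fixed polynomial in $p$. They do not depend on $\pi$, the input or the time. Such bounds apply because, once selections and ReLU signs are fixed, each quantity in one loop is a polynomial of bounded degree with $\mathrm{poly}(p)$ terms in bounded weights and cell entries.

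Put $\epsilon=p^{-c}4^{-|\pi|}$ and $\eta=p^{-c}\epsilon$. We take the absolute integer $c$ large enough that each $O(\epsilon)$ below is at most $10^{-4}4^{-|\pi|}$ and each $O(\eta)$ is at most $\epsilon/2$. Let

$$
B_\pi=\{\theta:\|\theta-\theta_\pi\|_\infty\le\eta\}.
$$

For $t\ge1$, let $a_t$ be the vector in the next-to-last cell at time $t$, and let $\xi_t$ be its register.

**Lemma 7 (Errors do not accumulate).** *For every $\theta\in B_\pi$, every input and every time $t$:*

1. *Each $s$ block is within $\epsilon$, coordinatewise, of the one-hot state of the automaton driven by $b_1,b_2,\dots$.*
2. *Each scratch coordinate has absolute value at most $\epsilon/2$.*
3. *Each register has absolute value at most $\epsilon$, with two exceptions. At time $0$ the last register is within $\eta$ of $w$. At times $t\ge1$ we have $\xi_t\in[\frac1{10},\frac9{10}]$.*

*Moreover, the heads select as in Section A.2, the ReLU signs in a cell are determined by its three states and its digit, and*

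$$
\xi_1=\xi_1^*+O(\epsilon),\qquad \xi_{t+1}=\frac{7\xi_t-3b_t}{4}+O(\epsilon).\tag{4}
$$

*Proof.* Claims 1–3 hold at time $0$, and for each newly appended cell, because embeddings are perturbed by at most $\eta$. Suppose they hold at time $t$.

Every logit is within $O(\epsilon)$ of its value under $\theta_\pi$ on the corresponding ideal context. All selections with a margin are therefore unchanged. For $t\ge1$, head 3 at the last cell decides by the sign of a quantity $\xi_t-\frac12+O(\epsilon)$. Thus:

- $b_t=0$ implies $\xi_t\le\frac12+O(\epsilon)$;
- $b_t=1$ implies $\xi_t\ge\frac12-O(\epsilon)$;
- $b_t=\frac12$ implies $\xi_t=\frac12+O(\epsilon)$.

Together with $\xi_t\in[\frac1{10},\frac9{10}]$, each case gives

$$
\frac{7\xi_t-3b_t}{4}\in\Big[\frac18-O(\epsilon),\ \frac78+O(\epsilon)\Big].\tag{5}
$$

At $t=0$ the corresponding quantity is $(7w-3)/4=\xi_1^*$, which lies in the same interval. Consequently every ideal ReLU argument has absolute value at least $\frac1{10}$. The actual arguments differ from these by $O(\epsilon)$, so they have the ideal signs.

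Fix these selections and signs. The new vector of a cell is then a linear function of at most four old vectors: its own, those of its neighbors, and that of the last cell. The coefficients differ by $O(\eta)$ from those under $\theta_\pi$. Apply the coefficients of $\theta_\pi$ to the *actual* old vectors. By Section A.3, the result has the following form.

- Every scratch coordinate is exactly zero.
- The $s$ block is $\iota$ times the correct one-hot vector. Here $\iota$ is the cell's old scratch value plus the contribution of head 4. That contribution comes from an embedding that has not been updated, so $|\iota-1|\le\epsilon/2+2\eta$.
- The register is exactly zero, except in the last cell, where it satisfies (4).

Adding the $O(\eta)$ error from the coefficients gives claims 1 and 2 at time $t+1$. Together with (5), it also gives claim 3 and (4). ∎

**The stream is independent of the input.** At time $0$, every head of the $\mathtt{EOS}$ cell selects that cell, so $a_1$ depends only on $\theta$. At time $t\ge1$, every head of the last cell selects among that cell and its left neighbor. These hold the $\mathtt{EXT}$ embedding and $a_t$. Hence $b_t$ and $a_{t+1}$ are functions of $\theta$ and $a_t$ alone. By induction, the stream depends only on $\theta$.

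**The stream begins with the program.** As long as the earlier digits agree with $b^*$, equation (4) gives $|\xi_t-\xi_t^*|\le2^t\,O(\epsilon)$. For $t\le2|\pi|$ this is at most $10^{-4}$. By (3), the comparison at time $t$ then gives $b_t=b_t^*$. So $\mathsf V$ decodes $\pi$.

By Lemma 7, the network simulates $\mathsf V$ for all time. Its readouts have margin one and error $O(\epsilon)$, so it emits and halts correctly. This proves part (i).

**The stream separates seeds.** Let $\theta,\theta'\in B_\pi$ differ only in their seed entries, by an amount $\Delta w$. Suppose they produce the same digits $b_1,\dots,b_T$. Let $\varphi_t$ be the absolute value of the register coordinate of $a_t-a_t'$. Let $\psi_t$ be the largest absolute value among its other coordinates.

In the first loop, the seed enters the register with coefficient $\frac74+O(\eta)$ and the other coordinates with coefficient $O(\eta)$. Thus $\varphi_1\ge|\Delta w|$ and $\psi_1\le\epsilon\varphi_1$.

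For $1\le t\le T$, both networks compute $a_{t+1}$ from $a_t$ by the same affine map. Indeed, their weights agree outside the $\mathtt{EOS}$ embedding, and their selections and ReLU signs agree by Lemma 7. Under the coefficients of $\theta_\pi$, the linear part of this map has only one nonzero row:

$$
\xi\ \leftarrow\ \tfrac74\,\xi-\tfrac34\,b_t\sum_{q\ne\mathtt{EXT}}s_q .
$$

Therefore

$$
\varphi_{t+1}\ge\tfrac74\varphi_t-O(\psi_t)-O(\eta)(\varphi_t+\psi_t),\qquad
\psi_{t+1}\le O(\eta)(\varphi_t+\psi_t).
$$

If $\psi_t\le\epsilon\varphi_t$, these inequalities give $\varphi_{t+1}\ge\frac54\varphi_t$ and $\psi_{t+1}\le\epsilon\varphi_{t+1}$. Since $\varphi_{T+1}\le1$ by Lemma 7, we conclude that $|\Delta w|\le(4/5)^T$.

For any fixed values of the other weights, the seeds producing a given word of length $T$ thus form a set of diameter at most $(4/5)^T$. The seed is uniform on an interval of length $2\eta$. Integrating over the other weights proves part (ii). ∎

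## C Rounding and Noise: Proof of Theorem 6

Here implied constants may depend on the architecture and the prior, but not on $f$. Let $B=B_{\pi_0}$ be the cube from Section 1.2.

**Lemma 8.** *For every computable $f$ there is a measurable set $A_f\subseteq B$ with the following properties.*

1. *$F_\theta=f$ for every $\theta\in A_f$.*
2. *$\mathcal P(A_f)\ge2^{-K(f)-O(1)}$.*
3. *On every line parallel to a coordinate axis, the indicator of $A_f$ is locally constant outside a set of at most $D=2^{O(K(f)+1)}$ points.*

*Proof.* Take $v$ from (U2), and let $J$ be the open dyadic interval of length $2^{-|v|}$ with binary prefix $v$. Choose the least $T\ge1$ with $\ell_T\le2^{-|v|}/4$. Then $T=O(K(f)+1)$. Define

$$
A_f=\{\theta\in B:\ I(b_1(\theta)\cdots b_T(\theta))\subseteq J\}.
$$

For every $\theta\in A_f$, the first $|v|$ coin requests succeed and return $v$. No further coins are requested, so $F_\theta=f$.

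The level-$T$ intervals contained in $J$ have total length at least $2^{-|v|}-2\ell_T\ge2^{-|v|}/2$. This total is the uniform measure of $A_f$ in $B$. Multiplying by $g_{\min}\operatorname{vol}(B)$ gives property 2.

On the part of $B$ with prescribed digits $b_1,\dots,b_{t-1}$, all selections and ReLU signs used to compute $a_t$ are fixed. Each loop raises the degree in $\theta$ by at most four, so $a_t$ is a polynomial of degree $O(t)$ there. The digit $b_t$ is then determined by the sign of one polynomial of degree $O(t)$.

Membership in $A_f$ is thus determined by membership in $B$ and the signs of at most $3^T$ polynomials of degree $O(T)$. On a line, each of these either vanishes identically or has $O(T)$ roots. Including the two endpoints of the line's intersection with $B$ gives $D=O(T3^T)$. ∎

*Proof of Theorem 6(a).* Draw $\theta\sim\mathcal P$ and round its coordinates one at a time. When coordinate $j$ is rounded, condition on the current values of all other coordinates. Membership in $A_f$ can change only if $\theta_j$ is within $\tau$ of one of $D$ fixed points. The coordinate $\theta_j$ is independent of the others and has bounded density, so this has probability $O(D\tau)$. Summing over the coordinates gives

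$$
\Pi_\tau(\{f\})\ge\mathcal P(A_f)-O(D\tau).
$$

For $C'$ large, the hypothesis on $\tau$ makes the second term at most half the first. ∎

*Proof of Theorem 6(b).* Apply the same argument while adding $\sigma Z_j$ to each coordinate in turn, conditioning also on $Z$. Membership changes with total probability $O(D\sigma)$, so

$$
\Pr[\theta+\sigma Z\notin A_f\mid\theta\in A_f]\le\frac{O(D\sigma)}{\mathcal P(A_f)}.
$$

The right side is at most $\frac14$ for some $\sigma\ge2^{-O(K(f)+1)}$. Some fixed $\theta\in A_f$ therefore computes $f$ with probability at least $\frac34$ under noise of this size. This proves the upper bound on $\log_2(1/\sigma(f))$.

For the lower bound, let $(\theta,\sigma)$ be any pair admissible in the definition of $\sigma(f)$. Round $\theta$ and $\sigma$ to a dyadic grid whose mesh is comparable to a sufficiently small constant times $\sigma$. The resulting pair $(\theta',\sigma')$ has a description of $O(\log(1/\sigma)+1)$ bits. The total variation distance between $\mathcal N(\theta,\sigma^2I)$ and $\mathcal N(\theta',\sigma'^2I)$ is at most $\frac18$, so $\Pr[F_{\theta'+\sigma'Z}=f]\ge\frac58$. It follows that

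$$
f(x)=y\iff\Pr[F_{\theta'+\sigma'Z}(x)=y]>\tfrac12 .
$$

By Lemma 5, the condition on the right is semidecidable. Searching over $y$ therefore computes $f$ from $(\theta',\sigma')$, and $K(f)=O(\log(1/\sigma)+1)$. Letting $\sigma$ approach $\sigma(f)$ completes the proof. ∎
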